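# False Certainty Beyond the End of Follow-Up Under Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

Dirichlet process mixtures supply a posterior for every functional of a survival distribution, including those that censoring leaves unidentified. One expects such a posterior to fall back on the prior. We show that it can instead become certain. We study location-scale mixtures for log survival time, with fixed hyperparameters, when the data end in a plateau: the observed log times of death stay in a compact interval that ends before the end of follow-up, $T$. For any positive log-concave kernel, and any atomless base measure with full support and a regular tail, the posterior asymptotically assigns all the surviving mass to a single mixture component. Under the conjugate base measure it concludes that the survivors all die at one explicit time, possibly infinite, determined by $T$ and the hyperparameters. For death densities of bounded variation, credible intervals for a median beyond $T$ then have limiting coverage zero, unless the median equals that time. Kernels that vanish on a left half-line restore the prior on the same data. Without a plateau, for the conjugate normal mixture and a topologically generic smooth density, the posterior becomes certain of every possible continuation along some subsequence.

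**Key Words:** Censoring; Dirichlet process mixing; Extrapolation; Median survival time; Partial identification; Posterior inconsistency.

## 1. INTRODUCTION

Survival studies usually end while many subjects are alive. The Kaplan–Meier curve stops there, but quantities of interest, such as the median or the mean residual life, may depend on what happens later. Dirichlet process mixing (Ferguson 1973; Lo 1984) is attractive in this setting because it gives a posterior for the whole distribution without a parametric assumption. Gelfand and Kottas (2002) showed how to compute the posterior of general functionals of such a mixture. They compared median survival times under heavy censoring, and they appealed to the dense support of the prior as evidence that the model is rich enough. Later developments include Kottas (2006), De Iorio, Johnson, Müller, and Rosner (2009), and Poynor and Kottas (2014).

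What does this posterior say about the period that nobody observed? In regular partially identified models, the posterior tends to the prior conditioned on the identified parameters, so uncertainty about the rest persists (Poirier 1998; Gustafson 2005; Moon and Schorfheide 2012). Likewise, a Dirichlet process placed directly on the survival distribution (Susarla and Van Ryzin 1976) never updates the conditional law beyond the last observation.

For mixtures, the available theory concerns identified quantities. Consistency of the density was studied by Ghosal, Ghosh, and Ramamoorthi (1999), Tokdar (2006) and, recently, Bariletto and Walker (2026). For censored data, Kim and Lee (2001) treated neutral to the right priors, and De Blasi, Peccati, and Prünster (2009) treated mixture hazards. Known failures of Dirichlet process models concern a semiparametric location parameter (Doss 1985; Diaconis and Freedman 1986) and the number of clusters (Miller and Harrison 2013). Closest in spirit to our work are Rousseau and Mengersen (2011) and Ascolani (2026), where the prior selects among different representations of one distribution. We know of no result that gives the limit of a mixture posterior beyond the end of follow-up.

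Our contribution is to find this limit when the data end in a plateau, as under the sufficient follow-up condition for long-term survivors (Maller and Zhou 1996). We assume that death times are bounded away from zero and that the hyperparameters are fixed. For positive log-concave kernels, which cover lognormal, Weibull and log-logistic mixtures, and under a mild tail condition on the base measure, all the surviving mass collapses into one component. For the conjugate base measure used by Gelfand and Kottas, this component converges to a point mass at the log time

$$
\mu^*=\begin{cases} m+\dfrac{2\beta\tau}{m-T}, & m>T,\\[4pt] +\infty, & m\le T,\end{cases} \tag{1.1}
$$

where $m,\tau,\beta$ are hyperparameters and $T$ is the log length of follow-up. The posterior thus selects one of infinitely many distributions that the data cannot distinguish, even when it is consistent for the law of the observations.

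These are limit theorems, and the convergence can be logarithmically slow (Theorem 3). We do not treat hyperpriors. Without a plateau we describe only prior-typical and topologically generic populations, so the limit for a given one, such as the exponential, remains open.

Section 2 sets out the model and assumptions. Section 3 explains the collapse and states the main theorems. Section 4 applies them to medians in one and two samples. Section 5 considers populations without a plateau, and Section 6 gives kernels that restore the prior. All proofs are in the Appendix.

## 2. DIRICHLET PROCESS MIXING WITH CENSORED DATA

### 2.1 The Model

Let $k_0$ be a continuous log-concave density on $\mathbb R$ with its maximum at $0$, and let $K_0$ be its distribution function. For $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$, put $K(y;\theta)=K_0((y-\mu)/\sigma)$, with density $k(y;\theta)$. The log survival time $Y$ is modeled by

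$$
F(\cdot\,;G)=\int K(\cdot\,;\theta)\,G(d\theta),\qquad G\sim \mathrm{DP}(\nu G_0),
$$

with density $f(\cdot\,;G)$. Throughout, $\nu>0$ is fixed and $G_0$ is a fixed atomless distribution with support $\Theta$. The *conjugate* base measure is

$$
\sigma^{-2}\sim\mathrm{Gamma}(\text{shape }a,\ \text{rate }\beta),\qquad \mu\mid\sigma\sim N(m,\tau\sigma^2). \tag{2.1}
$$

The data $D$ are pairs $(x_i,d_i)$, $i=1,\dots,n$. If $d_i=1$, then $x_i$ is a log time of death and we set $\ell_i(\theta)=k(x_i;\theta)$. If $d_i=0$, then $x_i$ is a log censoring time and $\ell_i(\theta)=1-K(x_i;\theta)$. The likelihood is $L(G)=\prod_i\ell_i(G)$, where $\ell_i(G)=\int\ell_i\,dG$.

We assume that the posterior $\Pi(\cdot\mid D)$ is proper. This always holds when $\sigma^{-2}$ has a gamma law, and it holds almost surely when the observed deaths have a density. Convergence in posterior probability is written $\to_D$.

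### 2.2 The Class of Data Sequences and Base Measures

The main theorems need no sampling model. They apply to any sequence of data sets with the following plateau property.

**(P)** There are a compact interval $I=[t_0,t_1]$, with $t_0<t_1$, and a number $T>t_1$ such that all uncensored $x_i$ lie in $I$, all $x_i\le T$, and $\liminf_n n^{-1}\#\{i:x_i\ge y\}>0$ for every $y<T$.

For the base measure, put $Q(y,z)=G_0\{\mu-y\ge z\sigma\}$. This is the prior probability that a component lies at least $z$ scale units beyond $y$. We require that it not change abruptly.

**(B)** For some $\epsilon\in(0,1)$, $\;Q(T-\epsilon,(1-\epsilon)z)^2=o\{Q(T,z)\}$ as $z\to\infty$.

If (B) holds for one $\epsilon$, it holds for all smaller ones.

**Proposition 1.** *Condition (B) holds for (2.1). It also holds whenever $\mu$ and $1/\sigma$ are independent under $G_0$ and the functions $-\log G_0\{\mu\ge y\}$ and $-\log G_0\{1/\sigma\ge y\}$ are regularly varying at infinity.*

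The second case includes a normal or Student law for $\mu$ combined with an inverse gamma, gamma, lognormal or half-Cauchy law for $\sigma$ or $\sigma^2$.

## 3. THE POSTERIOR BEYOND THE END OF FOLLOW-UP

### 3.1 The Mechanism

We begin with an informal account. A component that carries a fixed share of the survivors predicts of the order of $nK(T;\theta)$ deaths during follow-up. Its density rises toward $T$, but the plateau contains no deaths. So the component must hide, with $K(T;\theta)$ of order $1/n$.

For a positive kernel, hiding has a prior probability $q_n$ that tends to zero. Hiding two components has probability of order $q_n^2$, so the posterior uses only one, and places it where hiding costs least. The same effect produces a giant cycle in random permutations with decaying cycle weights (Betz, Ueltschi, and Velenik 2011).

The difficulty is that the left tails of these components also help to fit the observed deaths, about which (P) assumes almost nothing. We bypass the analysis of that fit by transferring the left tails to finitely many fixed regions of $\Theta$. The transfer preserves total mass and lowers the likelihood of no death. It bounds the posterior by an explicit rescaled gamma process, up to a constant factor (Lemma A.3).

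### 3.2 The Main Results

Fix any $t\in(t_1,T)$. Let $R_t(\cdot\,;G)$ be the law of $Y$ given $Y>t$ under $F(\cdot\,;G)$. Let $\hat\theta=(\hat\mu,\hat\sigma)$ be the atom of $G$ that contributes most to $1-F(t;G)$.

**Theorem 1.** *Assume (P) and (B), and let $k_0$ be positive everywhere. Then*

$$
\|R_t(\cdot\,;G)-K(\cdot\,;\hat\theta)\|_{TV}\to_D0\qquad\text{and}\qquad(\hat\mu-t)/\hat\sigma\to_D\infty .
$$

In particular, the ratio of any two quantiles of $Y-t$ given $Y>t$ tends to one. For the two most common base measures we can also locate the component.

**Theorem 2.** *Assume (P), and let $k_0$ be positive everywhere.*

*(a) Under the conjugate base measure (2.1), $\hat\mu\to_D\mu^*$, with $\mu^*$ as in (1.1). Hence $R_t(\cdot\,;G)\to_D\delta_{\mu^*}$ weakly on the extended line.*

*(b) If $\mu$ is normal and $\sigma^{-2}$ is an independent gamma variable under $G_0$, the same holds with $+\infty$ in place of $\mu^*$.*

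The limit does not depend on the death times, the kernel, $\nu$ or $a$. Its dependence on $m$ is not monotone. With $\beta\tau=1/2$ and $m=T+1$, the posterior concludes that every survivor dies at $e^2\approx7.4$ times the length of follow-up. With the more pessimistic guess $m=T+1/4$, the factor is $e^{4.25}\approx70$.

We say that a quantity has *exact order* $b_n$ if its ratio to $b_n$ is bounded away from zero and infinity in posterior probability.

**Theorem 3.** *Assume (P) and $\liminf_n n^{-1}\#\{i:x_i=T\}>0$. Take the normal kernel and the base measure (2.1).*

*(a) If $m>T$, then $\hat\mu-\mu^*$ and $\hat\sigma$ are $O((\log n)^{-1/2})$ in posterior probability.*

*(b) If $m=T$, then $\hat\mu-T$ has exact order $(\log n)^{1/2}$.*

*(c) If $m<T$, then $\hat\mu-T$ has exact order $\log n$.*

In case (c), the lifetime assigned to the survivors grows, on the original time scale, like a power of the sample size.

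## 4. MEDIAN SURVIVAL TIMES IN ONE AND TWO SAMPLES

We now add the usual sampling model.

**(S)** The data are $x_i=\min(Y_i,C_i)$ and $d_i=1\{Y_i\le C_i\}$, where the $Y_i\sim F_0$ and $C_i\sim H$ are all independent. The support of $H$ has upper endpoint $T<\infty$, and $F_0(T)<1$. On $(-\infty,T]$, $F_0$ has a density $f_0$ of bounded variation that vanishes outside $I=[t_0,t_1]$, where $t_1<T$.

Nothing is assumed about $F_0$ beyond $T$. Write $\eta_p(F)$ for the $p$th quantile of $F$.

**Corollary 1.** *Assume (S), a positive kernel and the base measure (2.1). Let $F^*$ agree with $F_0$ on $(-\infty,T]$ and put its remaining mass at $\mu^*$. Then, almost surely, $F(\cdot\,;G)\to_DF^*$ weakly on the extended line, and*

$$
\eta_p(F(\cdot\,;G))\to_D\mu^*\qquad\text{for every }p\in(F_0(T),1).
$$

*For such $p$, unless $\eta_p(F_0)=\mu^*$, the coverage of the equal tail credible interval for $\eta_p$, at any fixed level, tends to zero.*

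**Corollary 2.** *Let two samples satisfy (S), with follow-up ending at $T_1<T_2$, and suppose that more than half of each population survives its follow-up. Give them independent priors with a positive kernel and the same base measure (2.1), where $m>T_1$. As both sample sizes grow, the posterior probability that the second population has the larger median tends to one almost surely.*

Thus the group followed for longer is declared to live longer. This happens when the two populations are identical, and also when the second has higher mortality throughout.

In their transplantation example, Gelfand and Kottas took $m=6$, which is about 403 days, and follow-up lasted several years. Their prior therefore has $m<T$. In the most heavily censored group, their interval for the median extends to 24,771 days. Our asymptotic results make no claim about that sample of 54 patients. They do show that if such a study had a plateau above one half, enrolling more patients would push both ends of the interval to infinity.

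## 5. POPULATIONS WITHOUT A PLATEAU

A plateau makes the limit computable, but certainty about the unobserved period does not require one. Keep the random censoring scheme of (S), with $H$ fixed, and now let $F_0$ have density $f_0\in\mathcal F$ on $(-\infty,T]$. Here $\mathcal F$ is the set of strictly positive, infinitely differentiable functions on $(-\infty,T]$ with integral less than one. Give $\mathcal F$ the topology of $L^1$ convergence together with locally uniform convergence of all derivatives. It is completely metrizable.

**Theorem 4.** *Take the normal kernel, and assume $\int\sigma^{-2}dG_0<\infty$.*

*(a) For prior-almost every $G'$, if $F_0$ agrees with $F(\cdot\,;G')$ on $(-\infty,T]$, then almost surely $F(\cdot\,;G)\to_DF(\cdot\,;G')$ weakly on the whole line.*

*(b) For every $f_0$ in a dense $G_\delta$ subset of $\mathcal F$, and every distribution $R$ on $[T,\infty)$, there is a subsequence of sample sizes along which the posterior of $R_T(\cdot\,;G)$ converges in probability to the point mass at $R$.*

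The proof adapts the arguments of Doob (1949) and Freedman (1965). They apply because, although the prior has dense support, its realizations are analytic, so each is determined by its restriction to the follow-up period.

## 6. KERNELS THAT RESTORE THE PRIOR

The collapse in Theorem 1 occurs because no component can hide completely. Suppose instead that $k_0$ vanishes on a left half-line, as the biweight kernel does. Then $\Theta_\infty=\{\theta:K(T;\theta)=0\}$ has positive $G_0$-measure. Let $G^\infty$ be the normalized restriction of $G$ to $\Theta_\infty$.

**Theorem 5.** *Assume (P), and let $k_0$ vanish on a left half-line. Then*

$$
\|R_t(\cdot\,;G)-F(\cdot\,;G^\infty)\|_{TV}\to_D0,
$$

*and for every $n$ the posterior of $G^\infty$ equals its prior, $\mathrm{DP}(\nu G_0|_{\Theta_\infty})$.*

The set $\Theta_\infty$ contains arbitrarily narrow components at every point beyond $T$. Hence this limit gives positive probability to every weak neighborhood of every continuation of the survival curve. A median beyond $T$ remains unidentified, and the posterior remains uncertain about it.

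## APPENDIX: PROOFS

We write $|\Gamma|$ for the total mass of a measure, and $\Gamma g=\int g\,d\Gamma$. The constant $C$ may change from line to line and does not depend on $n$. For a function $g\ge0$ on $I$, let $\|g\|$ be the sum of its supremum and its total variation.

**Lemma A.1.** *For every $\epsilon>0$ there are disjoint open rectangles $B_1,\dots,B_J\subset\{\mu<t_1+\epsilon,\ \sigma<\epsilon\}$ with the following property. Put $k_j=\inf_{\theta\in B_j}k(\cdot\,;\theta)$. For each $g\ge0$ with $\|g\|<\infty$ there are $u_j\ge0$ such that*

$$
g\le\sum_ju_jk_j\ \text{ on }I,\qquad\sum_ju_j\le\int_Ig+\epsilon\|g\|.
$$

*Each $u_j$ is a fixed multiple of the supremum of $g$ over a fixed interval.*

**Proof:** Divide $I$ into closed intervals $I_l$ of length $\Delta$, and let $g_l=\sup_{I_l}g$. Then $g\le\sum g_l1_{I_l}$ and $\Delta\sum g_l\le\int_Ig+\Delta\|g\|$.

Enlarge $I_l$ by $\xi$ on each side to get $I_l'$. For small $\sigma_l$, we have $\int_{I_l'}k(y;\mu,\sigma_l)\,d\mu\ge1-\xi$ for all $y\in I_l$. Since $k_0$ is uniformly continuous, a fine Riemann sum for this integral is at least $1-2\xi$ on $I_l$. It remains at least $1-3\xi$ when each term is replaced by its infimum over a small rectangle around the node. Taking the $\sigma_l$ distinct makes all the rectangles disjoint.

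Thus $1_{I_l}$ is dominated with total weight $(\Delta+2\xi)/(1-3\xi)$. Multiply by $g_l$ and sum, choosing first $\Delta$ and then $\xi$ small. $\square$

For $s\in(0,1)$, let $\Theta_s=\{\theta:1-K(t;\theta)\ge s\}$.

**Lemma A.2.** *There are $C_0<\infty$ and $c_0\in(0,1/2)$ such that, for all $\theta\in\Theta_s$,*

$$
\|k(\cdot\,;\theta)\|\le C_0K(t;\theta),\qquad\int_Ik(y;\theta)\,dy\le(1-2c_0)K(t;\theta).
$$

**Proof:** By unimodality, $\|k\|\le3\sup_Ik$. Put $t'=(t_1+t)/2$. If $\mu\ge t'$, the density is nondecreasing up to $t'$. Hence $\sup_Ik\le K(t';\theta)/(t'-t_1)$ and $\int_Ik\le K(t';\theta)(t_1-t_0)/(t'-t_0)$.

If $\mu\le t'$, then $K(t;\theta)\ge K_0(0)>0$. Also $(t-\mu)/\sigma$ is bounded above on $\Theta_s$, so $\sigma$ is bounded away from zero. This gives the first inequality. The second holds for all large $\sigma$, because $\int_Ik\le C/\sigma$. The remaining $\theta$ form a compact set. On it, $K(t;\theta)-K(t';\theta)$ is continuous, and it is positive because $k(\cdot\,;\theta)$ is nonincreasing after $t'$ and has mass beyond $t$. So it is bounded away from zero, which completes the proof. $\square$

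Define

$$
\bar K(\theta)=\frac1n\sum_{i=1}^nK(\max(x_i,t);\theta).
$$

Under (P), $K(t;\cdot)\le\bar K\le K(T;\cdot)$. Moreover, for each $y<T$ there is $p_y>0$ such that, for all large $n$, at least $p_yn$ of the $x_i$ are $\ge y$, and hence

$$
\bar K\ge p_yK(y;\cdot). \tag{A.1}
$$

Let $P$ be the normalized restriction of $G$ to $\Theta_s$, and let $\alpha=\nu G_0|_{\Theta_s}$. Let $\Gamma_0=\sum w_j\delta_{\theta_j}$ be a gamma process with shape measure $\alpha$. That is, the $(w_j,\theta_j)$ form a Poisson process with intensity $w^{-1}e^{-w}dw\,\alpha(d\theta)$. Put

$$
\Gamma_r(d\theta)=\frac{\Gamma_0(d\theta)}{1+r\bar K(\theta)},\qquad b=4(1+\nu),\qquad q_n=G_0\{K(T;\theta)\le1/(bn)\}.
$$

**Lemma A.3.** *Assume (P). There is $s_0\in(0,1)$ such that $\Pi(1-F(t;G)\ge s_0\mid D)\to1$. For each $s\le s_0/2$ there is $c\in(0,1)$ with the following property. For every $\gamma>0$ there is $C$ such that, for all large $n$ and all measurable $\mathcal A$,*

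$$
\Pi(P\in\mathcal A\mid D)\le\gamma+\frac C{q_n}\Pr\Big(|\Gamma_{cn}|\ge\tfrac12,\ \frac{\Gamma_{cn}}{|\Gamma_{cn}|}\in\mathcal A\Big). \tag{A.2}
$$

**Proof:** *Step 1: some mass survives.* Write $p=p_t$ and $s_0=4^{-1/p}/8$. Under the prior, $G$ has the law of $G'=(1-V)G+V\delta_\theta$, where $V\sim\mathrm{Be}(1,\nu)$, $\theta\sim G_0$ and $G$ are independent (Sethuraman 1994).

Suppose that $1-F(t;G)<s_0$, $V\in[1/4,1/2]$ and $K(T;\theta)\le1/2$. Then $\ell_i(G')\ge\ell_i(G)/2$ for all $i$, and $\ell_i(G')\ge1/8\ge\ell_i(G)/(8s_0)$ when $x_i\ge t$. Hence $L(G')\ge2^nL(G)$. Taking prior expectations gives $\Pi(1-F(t;G)<s_0\mid D)\le C2^{-n}$. Outside this event, $G(\Theta_s)\ge s_0-s\ge s_0/2$.

*Step 2: independent coordinates.* We work with the unnormalized measure, as do James, Lijoi, and Prünster (2009). Write $G=\Gamma/|\Gamma|$, where $\Gamma$ is a gamma process with shape $\nu G_0$, so that $|\Gamma|$ is independent of $G$. Reweight the law of $\Gamma$ by $L(\Gamma)=|\Gamma|^nL(G)$. Then $G$ has its posterior law and $|\Gamma|\sim\mathrm{Gamma}(\nu+n,1)$. We also call this law the posterior.

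Put $\epsilon=c_0^2s_0p/16$. Take the rectangles of Lemma A.1 for an accuracy at most $\epsilon/C_0$, and so small that they do not meet $\Theta_s$. Let $M=\Gamma(\Theta_s)$ and $M_j=\Gamma(B_j)$. Let $\Xi$ consist of the normalized restrictions of $\Gamma$ to the $B_j$, together with its restriction to the rest of $\Theta\setminus\Theta_s$. Under the prior, $M,M_1,\dots,M_J,P,\Xi$ are independent. The masses are gamma variables with shapes $|\alpha|$ and $\alpha_j=\nu G_0(B_j)>0$.

Consider the event

$$
\Omega=\{|\Gamma|\le2n,\ M\ge s_0n/4,\ \min_jM_j\ge\gamma'\}.
$$

Since $L$ is nondecreasing in $M_j$, the posterior probability of $M_j<\gamma'$ is at most its prior probability. With Step 1, a small fixed $\gamma'>0$ therefore gives $\Pi(\Omega\mid D)\ge1-\gamma$ for all large $n$.

*Step 3: the transfer.* Let $g=f(\cdot\,;P)$ and $v=F(\cdot\,;P)$. Lemmas A.1 and A.2 give weights $u_j$, measurable in $P$, such that $g\le\sum u_jk_j$ on $I$ and

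$$
u:=\sum_ju_j\le\int_Ig+\epsilon v(t)\le(1-c_0)v(t). \tag{A.3}
$$

Let $P'$ be any distribution on $\Theta_s$ with $P'\bar K\le1/(2n)$. For $\Gamma\in\Omega$, define $\Gamma'$ by keeping $\Xi$ and replacing

$$
P\text{ by }P',\qquad M\text{ by }M'=(1-u)M,\qquad M_j\text{ by }M_j'=M_j+u_jM .
$$

Then $|\Gamma'|=|\Gamma|$. At an uncensored $x_i$ we remove the density $Mg(x_i)$ and add at least $M\sum u_jk_j(x_i)$. So $\ell_i(\Gamma')\ge\ell_i(\Gamma)$.

For a censored $x_i$, put $a_i=\ell_i(\Gamma')+M'F(x_i;P')$. Then $c_0M\le M'\le a_i\le2n$, and therefore $\ell_i(\Gamma')\ge a_i\{1-F(x_i;P')\}$. The product of the factors in braces is at least $1-nP'\bar K\ge1/2$. Also,

$$
a_i-\ell_i(\Gamma)\ge M\Big\{v(x_i)-u+\int_{I\cap(x_i,\infty)}g\Big\}.
$$

By (A.3), the right side is always at least $-\epsilon Mv(t)$, and it is at least $c_0Mv(x_i)$ when $x_i\ge t$. Using $\log x\le x-1$ and $s_0/8\le M/a_i\le1/c_0$, we obtain

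$$
\sum_{d_i=0}\log\frac{\ell_i(\Gamma)}{a_i}\le\frac{n\epsilon v(t)}{c_0}-\frac{c_0s_0}8\sum_{x_i\ge t}v(x_i).
$$

Since $v$ is nondecreasing, $v(t)\le P\bar K$ and $\sum_{x_i\ge t}v(x_i)\ge pnP\bar K$. With $c=c_0s_0p/32$, this yields

$$
L(\Gamma)\le2e^{-2cnP\bar K}L(\Gamma'). \tag{A.4}
$$

*Step 4: the prior cost of the transfer.* For fixed $P$, the map $(M,M_1,\dots,M_J)\mapsto(M',M_1',\dots,M_J')$ is linear, with determinant $1-u\ge c_0$. The prior density of the masses is proportional to

$$
M^{|\alpha|-1}\prod_jM_j^{\alpha_j-1}\exp\Big(-M-\sum_jM_j\Big),
$$

and the map preserves the exponential factor. On $\Omega$, the old density divided by the new one is thus at most

$$
c_0^{-|\alpha|}\prod_j(1+u_jM/\gamma')\le C(1+nP\bar K)^J\le Ce^{cnP\bar K}.
$$

Integrate (A.4) over the masses and $\Xi$, and change variables. With $E$ denoting prior expectation,

$$
E(L1_\Omega\mid P)\le Ce^{-cnP\bar K}E(L\mid P=P').
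$$

Now integrate $P'$ under the prior over $\{P'\bar K\le1/(2n)\}$, integrate $P$ over $\mathcal A$, and divide by $EL$. This gives

$$
\Pi(P\in\mathcal A,\ \Omega\mid D)\le C\,\frac{E\{e^{-cnP\bar K};\,P\in\mathcal A\}}{\Pr\{P\bar K\le1/(2n)\}}. \tag{A.5}
$$

*Step 5: evaluating the ratio.* Represent $P$ as $\Gamma_0/|\Gamma_0|$. Reweighting $\Gamma_0$ by $e^{-r\Gamma_0\bar K}$ changes the Poisson intensity to $w^{-1}e^{-w(1+r\bar K)}dw\,d\alpha$, which is that of $\Gamma_r$. The normalizing constant is

$$
N(r)=\exp\Big\{-\int\log(1+r\bar K)\,d\alpha\Big\}.
$$

Since $|\Gamma_0|$ is independent of $P$, we may restrict to $1/2\le|\Gamma_0|\le1$ at the price of a constant. On this event $P\bar K\ge\Gamma_0\bar K$. So the numerator of (A.5) is at most $CN(cn)$ times the probability in (A.2).

For the denominator take $r=bn$. For large $n$, the set $\{K(T;\theta)\le1/r\}$ lies in $\Theta_s$. The Poisson process of $\Gamma_r$ gives $[1,2]\times\{K(T;\theta)\le1/r\}$ an intensity between $q_n/C$ and $\nu$. So it has exactly one point there with probability at least $q_n/C$. The other points are independent of this event. Their contribution to $r\Gamma_r\bar K$ has mean at most $\nu$, and so is at most $2\nu$ with probability at least $1/2$.

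When both events occur, $|\Gamma_r|\ge1$ and $\Gamma_r\bar K\le(2+2\nu)/r=1/(2n)$. As the reweighting factor is at most one, the denominator of (A.5) is at least $N(bn)q_n/C$. Finally, $N(cn)\le(b/c)^\nu N(bn)$, and (A.2) follows. $\square$

**Proof of Theorem 1:** Define $z_n\to\infty$ by $K_0(-z_n)=1/(bn)$, so that $q_n=Q(T,z_n)$. Take any $\epsilon<T-t$ for which (B) holds, and put

$$
A_n=\{\theta:\mu-(T-\epsilon)\ge(1-\epsilon)z_n\sigma\}.
$$

By (B), $G_0(A_n)^2=o(q_n)$. Condition (B) also gives $-\log Q(T,z)\le-2\log Q(T,(1-\epsilon)z)$ for large $z$. Iterating this shows that $\log(1/q_n)$ is bounded by a power of $z_n$.

The function $K_0$ is log-concave, so $\log K_0$ has slope at least $\kappa=k_0(0)/K_0(0)>0$ on $(-\infty,0]$. By (A.1), outside $A_n$ we have

$$
n\bar K\ge np_{T-\epsilon}K_0(-(1-\epsilon)z_n)\ge r_n:=b^{-1}p_{T-\epsilon}\,e^{\kappa\epsilon z_n}.
$$

Choose $s,\xi>0$ with $s+10\xi<s_0/2$, and write $\Gamma_{cn}=\sum w_j\delta_{\theta_j}$. Since $r_n$ grows exponentially in $z_n$,

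$$
\Pr\{\Gamma_{cn}(A_n^c)>\xi\}\le\Pr\{|\Gamma_0|>c\xi r_n\}\le2^\nu e^{-c\xi r_n/2}=o(q_n).
$$

Let $S$ be the sum of $w_jw_l$ over pairs $j\ne l$ with $\theta_j,\theta_l\in A_n$. The second moment formula for a Poisson process gives

$$
\Pr(S>\xi)\le\xi^{-1}\{E\,\Gamma_{cn}(A_n)\}^2\le\xi^{-1}\nu^2G_0(A_n)^2=o(q_n).
$$

Suppose that neither event occurs and that $|\Gamma_{cn}|\ge1/2$. Then $W=\Gamma_{cn}(A_n)\ge1/4$. The largest weight $w$ in $A_n$ satisfies $W(W-w)\le S\le\xi$. Hence $|\Gamma_{cn}|-w\le5\xi$, and this atom carries a share of at least $1-10\xi$.

Apply (A.2) and let $\gamma\downarrow0$. With posterior probability tending to one, $P$ has an atom in $A_n$ of weight at least $1-10\xi$, and $1-F(t;G)\ge s_0$. All other atoms of $G$ together contribute at most $s+10\xi<s_0/2$ to $1-F(t;G)$. So this atom is $\hat\theta$, and

$$
\frac{\hat\mu-t}{\hat\sigma}\ge(1-\epsilon)z_n,\qquad\|R_t(\cdot\,;G)-K(\cdot\,;\hat\theta)\|_{TV}\le\frac{s+10\xi}{s_0}+K(t;\hat\theta).
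$$

Since $s$ and $\xi$ can be taken arbitrarily small, the theorem follows. $\square$

The same argument locates $\hat\theta$. If $|\Gamma_{cn}|\ge1/2$, an atom with share at least $1/2$ has weight at least $1/4$. The expected number of atoms of such weight in a set $E$ is at most $C\int_Ee^{-cn\bar K/4}dG_0$. Hence (A.2) gives, for any measurable sets $E_n\subset\Theta$,

$$
\int_{E_n\cap A_n}e^{-cn\bar K/4}\,dG_0=o(q_n)\quad\Longrightarrow\quad\Pi(\hat\theta\in E_n\mid D)\to0. \tag{A.6}
$$

**Proof of Proposition 1:** Under (2.1), put $\lambda=1/\sigma$ and $X=\lambda^2\{2\beta+(\mu-m)^2/\tau\}$. The density of $(\mu,\lambda)$ is proportional to $\lambda^{2a}e^{-X/2}$. Therefore $X$ is $\chi^2_{2a+1}$ and is independent of $\mu$. We have

$$
\frac{\mu-y}\sigma=X^{1/2}h_y(\mu),\qquad h_y(\mu)=\frac{\mu-y}{\{2\beta+(\mu-m)^2/\tau\}^{1/2}}.
$$

The function $h_y$ extends continuously to $[-\infty,\infty]$, and $|h_{T-\epsilon}-h_T|\le\epsilon/\sqrt{2\beta}$. Let $h^*=\max h_T>0$. The chi-squared tail and the full support of $\mu$ give

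$$
\log Q(T,z)\sim-\frac{z^2}{2(h^*)^2}. \tag{A.7}
$$

Likewise, if $h>0$ and $h_T\le h$ on a set $E\subset\mathbb R$, then

$$
\log G_0\{\mu\in E,\ \mu-T+\epsilon\ge(1-\epsilon)z\sigma\}\le-\frac{(1-\epsilon)^2z^2\{1+o(1)\}}{2(h+\epsilon/\sqrt{2\beta})^2}. \tag{A.8}
$$

Taking $E=\mathbb R$, $h=h^*$ and $\epsilon$ small proves (B).

In the independent case, regular variation gives, for small $\epsilon$ and all $y$,

$$
G_0\{\lambda\ge(1-\epsilon)y\}\le C\,G_0\{\lambda\ge y\}^{3/4},\qquad G_0\{\mu\ge y-\epsilon\}\le C\,G_0\{\mu\ge y\}^{3/4}.
$$

Condition on each variable in turn and use Jensen's inequality. This gives

$$
Q(T-\epsilon,(1-\epsilon)z)\le CQ(T-\epsilon,z)^{3/4}\le CQ(T,z)^{9/16}.
$$

Since $Q(T,z)\to0$, (B) follows. $\square$

**Proof of Theorem 2:** (a) The derivative of $h_T$ has the sign of $2\beta-(\mu-m)(m-T)/\tau$, and $h_T\le0$ for $\mu\le T$. So $\mu^*$ is the unique maximizer of $h_T$ on the extended line. If $E$ is the complement of an open neighborhood of $\mu^*$, then $h_T\le h$ on $E$ for some $h\in(0,h^*)$. For small $\epsilon$, (A.7) and (A.8) give $G_0(\{\mu\in E\}\cap A_n)=o(q_n)$. By (A.6), $\hat\mu\to_D\mu^*$.

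(b) For fixed $y$, the event $\{\mu\le y\}\cap A_n$ requires $\lambda\ge z_n/C$. Its $G_0$-probability is therefore at most $e^{-z_n^2/C}$ for large $n$. On the other hand,

$$
q_n\ge G_0\{\mu-T\ge z_n^{1/2}\}\,G_0\{\lambda\ge z_n^{1/2}\}\ge e^{-Cz_n}.
$$

By (A.6), $\hat\mu\to_D\infty$. In both cases Theorem 1 gives the limit of $R_t(\cdot\,;G)$. $\square$

**Proof of Theorem 3:** Put $z=(\mu-T)/\sigma$. Now $\bar K\ge p\,\Phi(-z)$ for some $p>0$, where $\Phi$ is the normal distribution function. Under $G_0$, the density of $(z,\lambda)$ is proportional to

$$
\lambda^{2a-1}\exp\Big[-\beta\lambda^2-\frac{\{z-(m-T)\lambda\}^2}{2\tau}\Big]. \tag{A.9}
$$

Integrate out $\lambda$, completing the square if $m>T$ and using the variable $z\lambda$ if $m<T$. In every case the density of $z$ is asymptotic to $Cz^\zeta e^{-\rho z^2/2}$ as $z\to\infty$, for some real $\zeta$ and some $\rho>0$. Hence $x\mapsto G_0\{\Phi(-z)\le x\}$ is regularly varying at zero with index $\rho$. By Karamata's theorem (Feller 1971, sec. XIII.5), the measure $\exp\{-cpn\Phi(-z)/4\}\,dG_0$ has total mass comparable to $q_n$.

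Let $\Lambda_n$ be this measure, normalized. By (A.6), $\hat\theta$ avoids, with posterior probability tending to one, any sets whose $\Lambda_n$-probability tends to zero. It therefore suffices to prove the assertions under $\Lambda_n$.

For each $\xi>0$, the $\Lambda_n$-probability of $\Phi(-z)\le n^{-1-\xi}$ tends to zero by regular variation. That of $\Phi(-z)\ge n^{-1+\xi}$ tends to zero because of the exponential factor. Thus $z/(2\log n)^{1/2}\to1$ in $\Lambda_n$-probability.

The conditional law of $\lambda$ given $z$ is still given by (A.9). As $z\to\infty$, it behaves as follows.

- If $m>T$, then $\lambda-z/(\mu^*-T)$ has a normal limit.
- If $m=T$, the law of $\lambda$ does not depend on $z$.
- If $m<T$, then $z\lambda$ has a gamma limit with shape $2a$ and rate $(T-m)/\tau$.

Substituting into $\mu-T=z/\lambda$ and $\sigma=1/\lambda$ proves (a), (b) and (c). $\square$

**Proof of Corollaries 1 and 2:** Under (S), property (P) holds almost surely. We use the theorem of Schwartz (1965) in the following form (Ghosal and van der Vaart 2017, chap. 6). If the prior charges every Kullback–Leibler neighborhood of the law of one observation, then the posterior of the mean of any bounded measurable function of that observation almost surely concentrates at its true value.

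Apply Lemma A.1 to $f_0$ to obtain weights with $\sum u_j\le F_0(T)+\epsilon$. Add a disjoint rectangle $B_0$ on which $K(T;\theta)\le\epsilon$, and set $u_0=1-F_0(T)$. The event that $G(B_j)\ge u_j/(1+2\epsilon)$ for $j=0,\dots,J$ has positive prior probability. On it, for all $x\le T$,

$$
f(x;G)\ge\frac{f_0(x)}{1+2\epsilon},\qquad1-F(x;G)\ge\frac{1-\epsilon}{1+2\epsilon}\{1-F_0(x)\}.
$$

So the divergence is at most $\log\{(1+2\epsilon)/(1-\epsilon)\}$, and Schwartz's theorem applies.

The mean of $1\{x_i>y\}$ is $\{1-F(y;G)\}\{1-H(y)\}$. Hence $F(y;G)\to_DF_0(y)$ for $y<T$. Together with Theorem 2, this gives $F(\cdot\,;G)\to_DF^*$, and the assertions about quantiles and intervals follow. Corollary 2 holds because (1.1) is finite and strictly increasing in $T$ for $T<m$, and is infinite for $T\ge m$. $\square$

**Proof of Theorem 4:** (a) Write $G=\sum\omega_j\delta_{\theta_j}$ in stick-breaking order. Almost surely the $\omega_j$ decay exponentially and $\sigma_j^{-2}=o(j)$. Since

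$$
|k(y+iy';\theta_j)|\le\sigma_j^{-1}\exp\{y'^2/(2\sigma_j^2)\},
$$

the series for $f(\cdot\,;G)$ converges uniformly on horizontal strips. So $F(\cdot\,;G)$ is entire.

For $y<T$, the value $F(y;G)$ is recovered from the limiting frequency of $\{x_i>y\}$. The Taylor series at $T-1$ then expresses all of $F(\cdot\,;G)$ as a measurable function of the infinite data sequence. Martingale convergence of the posterior gives (a).

(b) Let $U$ range over a countable base of nonempty weakly open sets of distributions on $[T,\infty)$. For each integer $N\ge1$, put

$$
\mathcal O_{U,N}=\big\{f_0\in\mathcal F:\ E_{f_0}\Pi(R_T(\cdot\,;G)\in U\mid D)>1-1/N\text{ for some }n\ge N\big\}.
$$

For fixed $n$, the law of $D$ is continuous in total variation as a function of $f_0\in L^1$. So $\mathcal O_{U,N}$ is open.

To show that it is dense, let $\mathcal V\subset\mathcal F$ be open and nonempty. Some finite normal mixture has its restriction to $(-\infty,T]$ in $\mathcal V$ and its conditional law beyond $T$ in $U$. To construct it, extend a member of $\mathcal V$ smoothly past $T$, and cut it off smoothly just after $T$ and far to the left. Convolve the result with a narrow normal density and discretize. Put the remaining mass on narrow normals centered at suitable points beyond $T$.

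Suppose this mixture has $J$ components. Condition on the normalized remainder of $G$ after $J$ stick-breaking terms, whose mixture density is almost surely smooth. Both properties persist when the first $J$ weights and atoms are close enough to those of the finite mixture. They therefore hold with positive prior probability, and so they hold for some $G'$ satisfying (a). The restriction of $f(\cdot\,;G')$ then lies in $\mathcal V\cap\mathcal O_{U,N}$.

By Baire's theorem, $\bigcap\mathcal O_{U,N}$ is a dense $G_\delta$ set. For $f_0$ in this set, letting $U$ shrink to $R$ and $N\to\infty$ gives the subsequence. $\square$

**Proof of Theorem 5:** On $\Theta_\infty$ we have $\ell_i(\theta)=1-d_i$, so the likelihood does not involve $G^\infty$. Under the prior, $G^\infty$ is independent of the restriction of $G$ to the complement of $\Theta_\infty$. Its law is therefore not updated.

Here $q_n\ge G_0(\Theta_\infty)>0$. If $\theta\notin\Theta_\infty$, then $K(y;\theta)>0$ for some $y<T$, and (A.1) gives $n\bar K(\theta)\to\infty$. By dominated convergence,

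$$
E\,\Gamma_{cn}(\Theta_\infty^c)=\int_{\Theta_\infty^c}\frac{d\alpha}{1+cn\bar K}\to0 .
$$

Markov's inequality and (A.2) now give $P(\Theta_\infty^c)\to_D0$. With posterior probability tending to one, the total variation distance in the theorem is at most $\{s+P(\Theta_\infty^c)\}/s_0$. Since $s$ can be taken arbitrarily small, the result follows. $\square$
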